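\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{exn}{Example}

\def\proof{\noindent{Proof.} }
\def\endproof{\hfill $\Box$ \vskip .3cm}
\def\u{\mathbf{u}}
\def\m{\mathbf{m}}
\def\f{\mathbf{f}}
\def\P{\mathbf{P}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\cP{\mathcal{P}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}

\begin{document}

\title{Multi-period Mean-Variance Portfolio Selection with Small Bankruptcy Probabilities: Asymptotically Optimal Randomized Policies for Independent Returns with Two Known Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When returns are independent over time and only their means and covariances are known, constraints on the probability of bankruptcy are usually replaced by Tchebycheff bounds. We solve the multi-period mean-variance problem without this replacement, to first order in the small-risk limit. The horizon is fixed, the disaster levels lie below the riskless wealth, and the permitted probabilities are of order $\eps^2$. The objective and the constraints are evaluated in the worst case over all independent laws with the given moments, with no restriction on supports. Over all randomized history-dependent policies, the optimal premium above the zero-risk value is $2\Gamma\eps+O(\eps^{5/4})$, where $\Gamma$ is the value of a deterministic convex control problem with one state. An explicit nonlinear feedback that uses one initial random draw attains this expansion, and its nonrandomized version earns at least half as much to first order. In the limit, the optimal premium is between $2$ and $2e$ times that of the Tchebycheff model, and both constants are sharp. The factor $2$ comes from randomization. The remaining factor, at most $e$, is the value of knowing that the returns are independent.
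\end{abstract}

\section{Introduction}

A mean-field formulation treats statistics of the distribution of a controlled process as state variables. Cui, Li and Li \cite{CLL} applied this idea to three multi-period portfolio models: the mean-variance model of Li and Ng \cite{LiNg}, the model with intertemporal restrictions of Costa and Nabholz \cite{CN}, and the model with risk control over bankruptcy of Zhu et al. \cite{ZLW}. They assume that the excess return vectors $\P_t$ are independent and that the investor knows nothing about them beyond two moments. The first two models are solved exactly under this assumption. The third is
\begin{align*}
(MMV\mbox{-}B)\quad \max &~~ \E(x_T)-\omega\Var(x_T),\\
\mbox{s.t.} &~~ x_{t+1}=s_tx_t+\P_t'\u_t,\\
&~~ \PP(x_t\le b_t)\le a_t,
\end{align*}
where $x_t$ is the wealth, $\u_t$ the portfolio, $s_t$ the riskless return, $b_t$ a disaster level and $a_t$ a small probability. In both \cite{ZLW} and \cite{CLL}, Tchebycheff's inequality is used to pass to the more restrictive problem
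\begin{align*}
(GMV)\quad \max &~~ \E(x_T)-\omega\Var(x_T),\\
\mbox{s.t.} &~~ x_{t+1}=s_tx_t+\P_t'\u_t,\\
&~~ \Var(x_t)\le a_t[\E(x_t)-b_t]^2,
\end{align*}
which has an affine optimal policy. An investor with the stated information needs less than this. The constraints of $(MMV\mbox{-}B)$ only have to hold for every law with independent periods and the given moments.

We briefly review the approaches to such constraints. When the law is known and the market is complete, martingale methods apply; see Basak and Shapiro \cite{BS} for one date and Chen et al. \cite{CNS} for several. When only two moments are known, the use of Tchebycheff's inequality goes back to Roy \cite{Roy}. For a fixed one-period portfolio the worst case can be computed exactly (see El Ghaoui et al. \cite{EOO} and Popescu \cite{Pop}). Dynamic versions, such as Van Parys et al. \cite{VKGM} and Rujeerapaiboon et al. \cite{RKW}, prescribe moments of the joint law without imposing independence, and work mainly with affine or fixed-mix policies. Optimality of affine policies has recently been proved in other distributionally robust control models by Nyl\"of et al. \cite{NKLF} and by Murthy and Padmanabhan \cite{MP}.

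Independence makes the set of laws nonconvex, so the usual duality for moment problems is no longer available. Sharp inequalities are then delicate even for a fixed sum of random variables, as the work of Birnbaum et al. \cite{BRZ}, Hoeffding \cite{Hoe} and Samuels \cite{Sam} shows. In $(MMV\mbox{-}B)$ the function of the independent variables must itself be optimized. Furthermore, Delage et al. \cite{DKW} showed that randomized decisions can be strictly better under ambiguity. This leaves a basic question: what is the best policy under the information assumed in \cite{CLL}, and how much of its value does $(GMV)$ give up?

In this paper we answer the question to first order as the $a_t$ tend to zero in fixed proportions, with the other data fixed and the disaster levels below the riskless wealth. Theorem \ref{thm:main} gives the optimal worst-case value over all randomized policies, together with a policy that attains it to first order. The answer is simplest when only the last date is monitored and $s_t=1$. Let $\theta_t$ be the largest Sharpe ratio available in period $t$. The premia over $x_0$ in $(GMV)$ and in $(MMV\mbox{-}B)$ are then asymptotic to
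\[
S_T\,(x_0-b_T)\sqrt{a_T}\qquad\mbox{and}\qquad 2G_T\,(x_0-b_T)\sqrt{a_T},
\]
respectively, where $S_0=G_0=0$ and
\begin{align}\label{eq:SG}
S_{t+1}^2=S_t^2+\theta_t^2(1+S_t^2),\qquad G_{t+1}^2=G_t^2+\theta_t^2(1+G_t)^2 .
\end{align}
The first recursion gives the slope of the efficient frontier in \cite{LiNg}. The second is, to our knowledge, new.

Theorem \ref{thm:ratio} shows that the limiting ratio of the two premia lies in $[2,2e]$ for every horizon and every schedule of constraints, and that neither end can be improved. Proposition \ref{prop:dep} shows that $(GMV)$ becomes exact to first order if both randomization and independence are given up. For nonrandomized policies under independence, we determine the first-order premium only within a factor of two.

\section{Mean-Field Formulations for Risk Control over Bankruptcy}

The market has one riskless asset and $n$ risky assets over $T$ periods. We measure wealth and disaster levels in units of the riskless account. This rescales $\u_t$ and $\omega$ and multiplies the objective by a positive constant, so we may take $s_t=1$:
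\[
x_{t+1}=x_t+\P_t'\u_t,\qquad t=0,1,\cdots,T-1 .
\]
Let $\cP$ be the set of all laws under which $\P_0,\cdots,\P_{T-1}$ are independent random vectors in $\mathbb{R}^n$ with given means $\m_t\ne\mathbf{0}$ and covariances $\Sigma_t\succ0$. The returns need not be bounded or identically distributed. Define
\[
\theta_t=(\m_t'\Sigma_t^{-1}\m_t)^{1/2},\qquad
\f_t=\frac{\Sigma_t^{-1}\m_t}{\theta_t},\qquad
\Pi_t=\prod_{s<t}(1+\theta_s^2).
\]
The fund return $\P_t'\f_t$ has mean $\theta_t$ and variance one, and $1+S_t^2=\Pi_t$. The constant $B_t$ of \cite{CLL} equals $\theta_t^2/(1+\theta_t^2)$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

A \emph{policy} is a sequence of Borel functions $\u_t=\u_t(U,\P_0,\cdots,\P_{t-1})$ that are square integrable under every law in $\cP$. Here $U$ is uniform on $(0,1)$ and independent of the returns. The policy is \emph{pure} if it does not use $U$.

Let $I\subset\{1,\cdots,T\}$ be the set of monitored dates. We assume $T\in I$; Remark \ref{rem:last} covers unmonitored final periods, as in \cite{CLL}. For $t\in I$, let
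\[
c_t=x_0-b_t>0,\qquad a_t=\eps^2\alpha_t,\qquad d_t=c_t\sqrt{\alpha_t},
\]
with fixed $\alpha_t>0$. With $\omega>0$ and $J_\PP=\E_\PP(x_T)-\omega\Var_\PP(x_T)$, the problem is
\begin{align*}
(MMV\mbox{-}B)\quad \sup_{\u} &~~ \inf_{\PP\in\cP}J_\PP,\\
\mbox{s.t.} &~~ \PP(x_t\le b_t)\le \eps^2\alpha_t\quad\mbox{for all } t\in I,\ \PP\in\cP .
\end{align*}
Denote its value by $V(\eps)$, and its value over pure policies by $V_{\rm pure}(\eps)$. Constants in $O(\cdot)$ may depend on the fixed data, including $T$, but not on $\eps$ or on the policy.

We shall show that $(MMV\mbox{-}B)$ reduces to the deterministic problem
\begin{align}
(MF)\quad \Gamma=\max &~~\sum_{t=0}^{T-1}\theta_t\kappa_t,\nonumber\\
\mbox{s.t.} &~~ r_{t+1}\ge\sqrt{\kappa_t^2+(r_t-\theta_t\kappa_t)_+^2},\quad \kappa_t\ge0,\quad r_0=0,\label{eq:dyn}\\
&~~ r_t\le d_t,\quad t\in I.\nonumber
\end{align}
The state $r_t$ plays the role of the constant in a bound $r_t^2/\ell^2$ on the probability of a large loss $\ell$. The control $\kappa_t$ plays the same role for the amount held in the fund. Similarly, $(GMV)$ reduces to
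\begin{align*}
(MF_0)\quad \Gamma_0=\max &~~\sum_{t=0}^{T-1}\theta_t\kappa_t,\\
\mbox{s.t.} &~~ r_{t+1}\ge\sqrt{\kappa_t^2+r_t^2/(1+\theta_t^2)},\quad \kappa_t\ge0,\quad r_0=0,\\
&~~ r_t\le d_t,\quad t\in I,
\end{align*}
where $r_t$ is a standard deviation. Both are second-order cone programs. In both, $r_{t+1}^2\ge r_t^2/(1+\theta_t^2)$ and $\kappa_t\le r_{t+1}$, so the feasible sets are compact. The two values are positive, and they are nondecreasing and homogeneous of degree one in $(d_t)$.

\section{Asymptotically Optimal Policies for Independent Returns}

\begin{lemma}\label{lem:step}
Let $\theta>0$, $r,k\ge0$ and $\kappa=\max\{k,\theta r/(1+\theta^2)\}$. Then
\[
\max_{0\le w\le1}\Big\{r^2\frac{w}{w+\theta^2}+k^2(1-w)\Big\}=\kappa^2+(r-\theta\kappa)_+^2 .
\]
\end{lemma}

\proof The function is concave in $w$, with derivative $r^2\theta^2/(w+\theta^2)^2-k^2$. If $k\le\theta r/(1+\theta^2)$, the maximum is at $w=1$ and both sides equal $r^2/(1+\theta^2)$. If $k\ge r/\theta$, it is at $w=0$ and both sides equal $k^2$. Otherwise it is at $w=\theta r/k-\theta^2$ and equals $k^2+(r-\theta k)^2$.
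\endproof

\begin{lemma}\label{lem:rare}
Let $X$ be square integrable and let $A$ be an event of probability $\delta<1$. Then
\[
\E(X)-\omega\Var(X)\le \E(X|A^c)-\omega(1-\delta)\Var(X|A^c)+\frac{\delta}{4\omega(1-\delta)} .
\]
\end{lemma}

\proof We may assume $\delta>0$. With $\Delta=\E(X|A)-\E(X|A^c)$, we have $\E(X)=\E(X|A^c)+\delta\Delta$ and $\Var(X)\ge(1-\delta)\Var(X|A^c)+\delta(1-\delta)\Delta^2$. Maximizing $\delta\Delta-\omega\delta(1-\delta)\Delta^2$ over $\Delta$ gives the result.
\endproof

A \emph{test law} is the law of $\P_t=p_t\m_t/\theta_t$, $0\le t<T$, where the scalars $p_t$ are independent and finitely supported, with $\E(p_t)=\theta_t$ and $\Var(p_t)\le1$. Under a test law,
\begin{align}\label{eq:scalar}
x_{t+1}=x_t+\sigma_tp_t,\qquad \sigma_t=\m_t'\u_t/\theta_t .
\end{align}

\begin{lemma}\label{lem:test}
For every feasible policy and every test law $\Q$, we have $\Q(x_t\le b_t)\le a_t$ for $t\in I$, and $\inf_{\PP\in\cP}J_\PP\le J_\Q$.
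\end{lemma}

\proof The covariance $C_t$ of $\P_t$ under $\Q$ satisfies $C_t\preceq\m_t\m_t'/\theta_t^2\preceq\Sigma_t$, by the Cauchy--Schwarz inequality. Independently in each period, with probability $\delta$, replace $\P_t$ by a normal vector with mean $\m_t$ and covariance $(\Sigma_t-(1-\delta)C_t)/\delta$. The resulting law belongs to $\cP$. Conditionally on no replacement, an event of probability $(1-\delta)^T$, it equals $\Q$. Hence $x_T$ is square integrable under $\Q$ and $(1-\delta)^T\Q(x_t\le b_t)\le a_t$. Apply Lemma \ref{lem:rare} to $x_T$ and the event that some replacement occurs, and let $\delta\downarrow0$.
\endproof

For $w\in[0,1]$, let $\mu_t(w)$ be the law with mass $q_t(w)$ at $0$ and the remaining mass at $h_t(w)$, where
\[
q_t(w)=\frac{w}{w+\theta_t^2},\qquad h_t(w)=\frac{w+\theta_t^2}{\theta_t}.
\]
It has mean $\theta_t$ and variance $w$, and it is the classical extremal law in Cantelli's inequality. For $\mathbf{w}\in[0,1]^T$, let $\Q_{\mathbf{w}}$ be the test law with $p_t\sim\mu_t(w_t)$. Put $H=\sum_th_t(1)$, so that $H\ge2$ and $H\ge\theta_t$ for all $t$.

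\begin{lemma}\label{lem:crude}
There is a constant $C$ such that, for every $\eps$, every feasible policy and every $\mathbf{w}$,
\[
\Q_{\mathbf{w}}\big(\max_t|\sigma_t|>z\big)\le C\eps^2/z^2,\qquad 0<z\le1 .
\]
\end{lemma}

\proof Let $A_t$ be the event that $t$ is the first index with $|\sigma_t|>z$. On $A_t$ we have $x_t\le x_0+H$. Put $L=(c_T+2H)/z$, and form a new test law as follows. Keep the laws before period $t$. Let $p_t$ equal each of $\theta_t\pm L$ with probability $1/(2L^2)$, and $\theta_t$ otherwise. Use $\mu_s(1)$ for $s>t$.

On $A_t$, one of the two extreme values of $p_t$ gives $\sigma_tp_t\le-z(L-\theta_t)\le-c_T-H$, and so $x_{t+1}\le b_T$. With probability at least $1/\Pi_T$ all later returns are zero, and then $x_T=x_{t+1}$. Lemma \ref{lem:test} gives $\Q_{\mathbf{w}}(A_t)/(2L^2\Pi_T)\le\eps^2\alpha_T$. Summing over $t$ proves the claim with $C=2T\Pi_T\alpha_T(c_T+2H)^2$.
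\endproof

We now construct the policy. Let $(\kappa,r)$ satisfy (\ref{eq:dyn}) and put $\bar r=\max_tr_t$. Choose $M\ge1$ and $D>0$ with $D\ge M\bar r$. Define
\[
\Lambda=\min\{U^{-1/2},M\},\qquad y_t=x_0-tD-x_t ,
\]
and
\begin{align}\label{eq:policy}
\u_t=\sigma_t\f_t,\qquad
\sigma_t=\left\{\begin{array}{ll}
\kappa_t\Lambda, & \mbox{if } y_t<D \mbox{ or } r_t=0,\\[1mm]
\kappa_t\,y_t/r_t, & \mbox{otherwise.}
\end{array}\right.
\end{align}
The investor draws one multiplier $\Lambda$ at time zero and follows a fixed schedule of positions. While the shortfall $y_t$ is large, the position is proportional to the shortfall instead. The policy is pure when $M=1$.

\begin{proposition}\label{prop:policy}
Let $\beta=1+(M\bar r/D)^2$. Under policy (\ref{eq:policy}) and every $\PP\in\cP$,
\begin{align}
\PP(x_t\le x_0-tD-\ell)&\le\beta^t\,r_t^2/\ell^2,\qquad \ell>0,\quad 0\le t\le T,\label{eq:tail}\\
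\E(x_T)&\ge x_0+\Big(2-\frac1M\Big)\sum_{t=0}^{T-1}\theta_t\kappa_t .\label{eq:mean}
\end{align}
Moreover, $\E(x_T-x_0)^2\le C'M^2\bar r^2$, where $C'$ depends only on the $\theta_t$ and on the ratios $\kappa_t/r_t$ with $r_t>0$.
\end{proposition}

\proof The event in (\ref{eq:tail}) is $\{y_t\ge\ell\}$. Since $y_0=0$, the bound holds at $t=0$. Assume that it holds at $t$. Write $r=r_t$, $\kappa=\kappa_t$ and $p_t=\P_t'\f_t$, so that $y_{t+1}=y_t-D-\sigma_tp_t$. Condition on $p_t=p$. By independence, this does not change the law of $(\Lambda,y_t)$.

If $r=0$, the event $\{y_t\ge D\}$ is null. If $r>0$, then $y_t\ge D$ and $y_{t+1}\ge\ell$ imply $y_t(r-\kappa p)/r\ge\ell$. In both cases the induction hypothesis gives
\begin{align}\label{eq:part1}
\PP(y_t\ge D,\ y_{t+1}\ge\ell\,|\,p_t=p)\le\beta^t\min\Big\{\frac{(r-\kappa p)_+^2}{\ell^2},\frac{r^2}{D^2}\Big\}.
\end{align}
Next, $y_t<D$ and $y_{t+1}\ge\ell$ imply $\kappa\Lambda p_-\ge\ell$. As $\PP(\Lambda\ge z)\le z^{-2}1_{\{z\le M\}}$ for $z>0$,
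\begin{align}\label{eq:part2}
\PP(y_t<D,\ y_{t+1}\ge\ell\,|\,p_t=p)\le\frac{\kappa^2p_-^2}{\ell^2}\,1_{\{M\kappa p_-\ge\ell\}} .
\end{align}
If $M\kappa p_-<\ell$, then (\ref{eq:part2}) vanishes, and we use the first term of the minimum in (\ref{eq:part1}). Otherwise we use the second term, together with
\[
r^2/D^2\le(\beta-1)\kappa^2p_-^2/\ell^2,\qquad \kappa p_-\le(r-\kappa p)_+,\qquad \beta^t(\beta-1)+1\le\beta^{t+1}.
\]
In either case,
\[
\PP(y_{t+1}\ge\ell\,|\,p_t=p)\le\beta^{t+1}(r-\kappa p)_+^2/\ell^2 .
\]
Finally, $(r-\kappa p_t)_+\le|(r-\theta_t\kappa)_+-\kappa(p_t-\theta_t)|$, whence
\[
\E(r-\kappa p_t)_+^2\le(r-\theta_t\kappa)_+^2+\kappa^2\le r_{t+1}^2 .
\]
This proves (\ref{eq:tail}).

Since $D\ge M\bar r$, we have $\sigma_t\ge\kappa_t\Lambda$ in both branches of (\ref{eq:policy}). Now (\ref{eq:mean}) follows from $\E(x_T)=x_0+\sum_t\theta_t\E(\sigma_t)$ and $\E(\Lambda)=2-1/M$. The last assertion follows by induction from
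\[
\|x_{t+1}-x_0\|_2\le\|x_t-x_0\|_2+(1+\theta_t^2)^{1/2}\|\sigma_t\|_2,\qquad
|\sigma_t|\le M\bar r+(\kappa_t/r_t)|x_t-x_0|,
\]
where the term containing $\kappa_t/r_t$ is omitted if $r_t=0$.
\endproof

For the converse we choose the return laws forward in time. The law in period $t$ cannot react to the realized history. It can, however, be chosen according to the \emph{distribution} of the position at time $t$. Part of its variance is spent on a rare crash, and the rest on zero returns, which prevent recovery from earlier crashes.

\begin{proposition}\label{prop:converse}
As $\eps\downarrow0$, every feasible policy of $(MMV\mbox{-}B)$ satisfies
\[
\inf_{\PP\in\cP}J_\PP\le x_0+2\Gamma\eps+O(\eps^{5/4}).
\]
\end{proposition}

\proof Fix a feasible policy, let $\sigma_t$ be as in (\ref{eq:scalar}), and put $\eta=\eps^{1/4}$.

\emph{Step 1: a reference law.} We construct $\Q=\Q_{\mathbf{w}}$ recursively, starting from $r_0=0$. Once $w_0,\cdots,w_{t-1}$ are chosen, the law of $\sigma_t$ is determined. Let
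\[
k_t=\max_{\eta\le z\le1/\eta}z\,\Q(\sigma_t\ge\eps z)^{1/2}.
\]
The maximum is attained at some $z_t$ by upper semicontinuity, and $k_t^2\le C$ by Lemma \ref{lem:crude}. Let $w_t^*$ be a maximizer in Lemma \ref{lem:step} for $(\theta_t,r_t,k_t)$, and set
\begin{gather*}
\kappa_t=\max\Big\{k_t,\frac{\theta_tr_t}{1+\theta_t^2}\Big\},\qquad w_t=\eta+(1-\eta)w_t^*,\\
r_{t+1}=\big[r_t^2q_t(w_t^*)+k_t^2(1-w_t^*)\big]^{1/2}.
\end{gather*}
By Lemma \ref{lem:step}, $(\kappa,r)$ satisfies (\ref{eq:dyn}). Write $q_t=q_t(w_t)$ and $h_t=h_t(w_t)$. Since $q_t\ge q_t(w_t^*)$ and $1-w_t=(1-\eta)(1-w_t^*)$,
\begin{align}\label{eq:unroll}
\sum_{t<\tau}k_t^2(1-w_t)\prod_{t<s<\tau}q_s\ \ge\ (1-\eta)r_\tau^2,\qquad 1\le\tau\le T .
\end{align}

\emph{Step 2: adding crashes.} Fix $\tau\in I$. For $t<\tau$, put
\[
L_t=\frac{c_\tau+\eta}{\eps z_t},\qquad \pi_t=\frac{1-w_t}{L_t(L_t+h_t)},
\]
and let $p_t$ take the values $-L_t$, $0$ and $h_t$ with the respective probabilities
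\[
\pi_t,\qquad q_t-\frac{1-w_t}{L_th_t},\qquad \frac{\theta_t+\pi_tL_t}{h_t}.
\]
These sum to one. They are nonnegative for small $\eps$, because $1/L_t=O(\eta^3)$, $h_t\ge\theta_t$ and $q_t\ge\eta/(1+\theta_t^2)$. The mean is $\theta_t$, and the second moment is $h_t\theta_t+\pi_tL_t(L_t+h_t)=1+\theta_t^2$. Keep $\mu_t(w_t)$ for $t\ge\tau$. This defines a test law $\Q'$ whose total variation distance from $\Q$ is $O(\eta^3)$.

Call the outcome $p_t=-L_t$ a crash. Let $F_t$ be the event that no crash occurs before period $t$, that $\sigma_t\ge\eps z_t$, and that $x_t\le x_0+\eta$. Under $\Q$ there are no crashes, and Lemma \ref{lem:crude} gives
\[
\Q(x_t>x_0+\eta)\le\Q\big(\max_s|\sigma_s|>\eta/H\big)=O(\eta^6).
\]
Hence $\Q'(F_t)\ge k_t^2/z_t^2-O(\eta^3)$. The events
\[
F_t\cap\{p_t=-L_t\}\cap\{p_s=0\mbox{ for }t<s<\tau\},\qquad t<\tau,
\]
are disjoint, and on each of them $x_\tau\le x_0+\eta-\eps z_tL_t=b_\tau$. We also have $\pi_t=\eps^2z_t^2(1-w_t)c_\tau^{-2}(1+O(\eta))$ and $z_t^2\eta^3\le\eta$. Lemma \ref{lem:test} therefore yields
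\begin{align}\label{eq:ruin}
\eps^2\alpha_\tau\ge\Q'(x_\tau\le b_\tau)\ge\frac{\eps^2}{c_\tau^2}\Big[\sum_{t<\tau}k_t^2(1-w_t)\prod_{t<s<\tau}q_s-O(\eta)\Big].
\end{align}
Together with (\ref{eq:unroll}), this gives $r_\tau\le d_\tau(1+O(\eta))$ for every $\tau\in I$. The pair $(\kappa,r)$ does not depend on $\tau$. By the homogeneity of $(MF)$,
\begin{align}\label{eq:sumk}
\sum_t\theta_tk_t\le\sum_t\theta_t\kappa_t\le\Gamma+O(\eta).
\end{align}

\emph{Step 3: the objective under the reference law.} Let $A=\{\max_t|\sigma_t|>1\}$, so that $\Q(A)\le C\eps^2$. Let $\bar\sigma_t$ be $\sigma_t$ truncated to $[-1,1]$. The sum $\sum_t\bar\sigma_tp_t$ is at most $H$ in absolute value and equals $x_T-x_0$ on $A^c$. By Lemma \ref{lem:rare},
\[
J_\Q\le\E_\Q(x_T|A^c)+O(\eps^2)=x_0+\sum_t\theta_t\E_\Q(\bar\sigma_t)+O(\eps^2).
\]
Using the definition of $k_t$ on $[\eta,1/\eta]$ and Lemma \ref{lem:crude} on $[1/\eta,1/\eps]$, we get
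\begin{align}
\frac{\E_\Q(\bar\sigma_t)}{\eps}&\le\int_0^{1/\eps}\Q(\sigma_t>\eps z)\,dz\nonumber\\
&\le\eta+\int_0^\infty\min\{1,k_t^2/z^2\}\,dz+C\eta=2k_t+O(\eta).\label{eq:weak}
\end{align}
The claim follows from (\ref{eq:sumk}) and Lemma \ref{lem:test}.
\endproof

The factor $2$ in (\ref{eq:weak}) is the classical constant in the bound of a mean by a weak $L^2$ norm. The variable $U^{-1/2}$ is extremal for that bound, which explains the choice of $\Lambda$.

\begin{theorem}\label{thm:main}
Under the assumptions of Section 2, as $\eps\downarrow0$,
\[
V(\eps)=x_0+2\Gamma\eps+O(\eps^{5/4}).
\]
If $(\kappa^*,r^*)$ solves $(MF)$, then policy (\ref{eq:policy}) with
\[
(\kappa,r)=(1-\eps^{1/4})\,\eps\,(\kappa^*,r^*),\qquad M=\eps^{-1/4},\qquad D=\eps^{1/2}
\]
is feasible for small $\eps$ and attains this expansion. The pure policy obtained by taking $M=1$ instead is also feasible for small $\eps$, and
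\[
x_0+\Gamma\eps-O(\eps^{5/4})\le V_{\rm pure}(\eps)\le x_0+2\Gamma\eps+O(\eps^{5/4}).
\]
\end{theorem}

\proof The upper bounds are Proposition \ref{prop:converse}. For either choice of $M$ and small $\eps$, we have $M\bar r\le D$ and $\beta=1+O(\eps^{1/2})$. Taking $\ell=c_t-tD$ in (\ref{eq:tail}) gives, for $t\in I$ and small $\eps$,
\[
\PP(x_t\le b_t)\le\eps^2\alpha_t(1-\eps^{1/4})^2\big(1+O(\eps^{1/2})\big)\le\eps^2\alpha_t .
\]
The ratios $\kappa_t/r_t$ do not depend on $\eps$, so $\Var(x_T)=O(\eps^{3/2})$ uniformly over $\cP$. The lower bounds now follow from (\ref{eq:mean}).
\endproof

We evaluate $(MF)$ in two cases. For every $g\ge0$, the Cauchy--Schwarz inequality and (\ref{eq:dyn}) give
\begin{align}\label{eq:cs}
gr_t+\theta_t\kappa_t\le g(r_t-\theta_t\kappa_t)_++\theta_t(1+g)\kappa_t\le\sqrt{g^2+\theta_t^2(1+g)^2}\;r_{t+1}.
\end{align}

Case 1: Let $I=\{T\}$. Taking $g=G_t$ from (\ref{eq:SG}) and summing (\ref{eq:cs}), we obtain
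\begin{align}\label{eq:G}
\sum_{t<T}\theta_t\kappa_t\le G_Tr_T .
\end{align}
Equality holds for the solution of (\ref{eq:dyn}) defined backwards by $r_T=d_T$ and
\[
\kappa_t=\frac{\theta_t(1+G_t)}{G_{t+1}}\,r_{t+1}\quad(t\ge0),\qquad
r_t=\theta_t\kappa_t+\frac{G_t}{G_{t+1}}\,r_{t+1}\quad(t\ge1).
\]
Thus $\Gamma=G_Td_T$.

Case 2: Let every date be monitored, with $d_t=d$ and $\theta_t=\theta\le1$. Put $B=\theta^2/(1+\theta^2)$. For $g=1-2B$ the square root in (\ref{eq:cs}) equals one, so
\begin{align}\label{eq:stat}
\theta\kappa_t\le r_{t+1}-(1-2B)r_t .
\end{align}
The choice $\kappa_t=2\theta d/(1+\theta^2)$, with $r_t=d$ for $t\ge1$, is feasible. Hence $2BTd\le\Gamma\le2BTd+(1-2B)d$.

\section{Comparison with the Generalized Mean-Variance Strategy}

Let $\cP^c\supset\cP$ be the set of laws under which $\P_t$ has conditional mean $\m_t$ and conditional covariance $\Sigma_t$ given the earlier returns. We impose the constraints of $(GMV)$ at the dates in $I$. The decomposition and the affine feedback in the next proof are those of \cite{CLL}.

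\begin{lemma}\label{lem:gmv}
The value $V_0(\eps)$ of $(GMV)$ is the same under every law in $\cP^c$, and $V_0(\eps)=x_0+\Gamma_0\eps+O(\eps^2)$.
\end{lemma}

\proof Write
\[
x_{t+1}-\E(x_{t+1})=\big[x_t-\E(x_t)+\P_t'(\u_t-\E(\u_t))\big]+(\P_t-\m_t)'\E(\u_t).
\]
The two terms are uncorrelated. Minimizing conditionally on the past shows that the first has second moment at least $\Var(x_t)/(1+\theta_t^2)$. The second has second moment at least $\kappa_t^2$, where $\kappa_t=\m_t'\E(\u_t)/\theta_t$. Both bounds are attained by
\begin{align}\label{eq:affine}
\u_t=\Big[\kappa_t-\frac{\theta_t}{1+\theta_t^2}\big(x_t-\E(x_t)\big)\Big]\f_t,\qquad \E(x_t)=x_0+\sum_{s<t}\theta_s\kappa_s .
\end{align}
Let $v_0=0$ and $v_{t+1}=\kappa_t^2+v_t/(1+\theta_t^2)$. Then $(GMV)$ amounts to maximizing $x_0+\sum_t\theta_t\kappa_t-\omega v_T$ over $\kappa\in\mathbb{R}^T$ subject to
\[
v_t\le\eps^2\alpha_t\Big(c_t+\sum_{s<t}\theta_s\kappa_s\Big)^2,\qquad t\in I .
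\]
Since $v_T\ge|\kappa|^2/\Pi_T$, the last constraint forces $|\kappa|=O(\eps)$. Hence $v_t\le\eps^2d_t^2(1+O(\eps))$ for $t\in I$, and replacing each $\kappa_t$ by $|\kappa_t|$ gives the upper bound. For the lower bound, $\eps$ times a solution of $(MF_0)$ is feasible.
\endproof

\begin{lemma}\label{lem:e}
For all positive $\theta_0,\cdots,\theta_{T-1}$ we have $G_T\le eS_T$. The supremum of $G_T/S_T$ over all horizons and all such sequences is $e$.
\end{lemma}

\proof Define
\[
\Psi(y)=\int_0^y\frac{dv}{(1+\sqrt v)^2}=2\log(1+\sqrt y)-\frac{2\sqrt y}{1+\sqrt y}.
\]
For $0\le s\le\theta_t^2$, put $y(s)=G_t^2+s(1+G_t)^2$. Since $G_t\le\sqrt{y(s)}\le G_t+\theta_t(1+G_t)$,
\[
(1+s)(1+G_t)^2\le\big(1+\sqrt{y(s)}\big)^2\le(1+\theta_t)^2(1+G_t)^2 .
\]
Integrating the derivative of $\Psi(y(s))$ gives
\begin{align}\label{eq:psi}
\frac{\theta_t^2}{(1+\theta_t)^2}\le\Psi(G_{t+1}^2)-\Psi(G_t^2)\le\log(1+\theta_t^2).
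\end{align}
Thus $e^{\Psi(G_T^2)}\le1+S_T^2$. The derivative of $e^{\Psi(y)}$ is $\exp(-2\sqrt y/(1+\sqrt y))$, which decreases to $e^{-2}$. Therefore $1+e^{-2}G_T^2\le1+S_T^2$.

Now take $\theta_t^2=\Theta/T$ and let $T\to\infty$. Then $S_T^2\to e^\Theta-1$, and by (\ref{eq:psi}), $G_T^2$ tends to the solution $y$ of $\Psi(y)=\Theta$. So $G_T^2/S_T^2\to y/(e^{\Psi(y)}-1)$, which tends to $e^2$ as $\Theta\to\infty$.
\endproof

\begin{theorem}\label{thm:ratio}
For all data satisfying the assumptions of Section 2, $\Gamma_0\le\Gamma\le e\Gamma_0$. Consequently,
\[
2\ \le\ \lim_{\eps\downarrow0}\frac{V(\eps)-x_0}{V_0(\eps)-x_0}=\frac{2\Gamma}{\Gamma_0}\ \le\ 2e .
\]
Neither constant can be improved.
\end{theorem}

\proof The formula for the limit follows from Theorem \ref{thm:main} and Lemma \ref{lem:gmv}. Let $(k,r)$ be feasible for $(MF_0)$ and put $\kappa_t=\max\{k_t,\theta_tr_t/(1+\theta_t^2)\}$. By Lemma \ref{lem:step},
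\[
\kappa_t^2+(r_t-\theta_t\kappa_t)_+^2\le r_t^2/(1+\theta_t^2)+k_t^2\le r_{t+1}^2 .
\]
So $(\kappa,r)$ is feasible for $(MF)$, and $\Gamma\ge\Gamma_0$.

For the upper bound we write both programs over the same set. In both, $\Pi_tr_t^2$ is nondecreasing. We may thus write $\Pi_tr_t^2=|\delta_{<t}|^2$, where $\delta\in\mathbb{R}_+^T$ and $\delta_{<t}=(\delta_0,\cdots,\delta_{t-1})$. The constraints $r_\tau\le d_\tau$ define the set
\[
\mathcal{D}=\{\delta\in\mathbb{R}_+^T:\ |\delta_{<\tau}|^2\le\Pi_\tau d_\tau^2,\ \tau\in I\}.
\]
Put $\gamma_t=\theta_t/\sqrt{\Pi_{t+1}}$, so that $\gamma_t^2=1/\Pi_t-1/\Pi_{t+1}$. For a given $t$, let $\xi=|\delta_{<t}|/\sqrt{\Pi_{t+1}}$ and $\zeta=\delta_t/\sqrt{\Pi_{t+1}}$. The largest $\kappa_t$ allowed in $(MF_0)$ is $\zeta$. Solving (\ref{eq:dyn}) shows that the largest $\kappa_t$ allowed in $(MF)$ is $(\theta_t\xi+\zeta)/\sqrt{1+\theta_t^2}$ if $\theta_t\zeta\le\xi$, and $\sqrt{\xi^2+\zeta^2}$ otherwise. In both cases it is the maximum of $\xi\sin\varphi+\zeta\cos\varphi$ over $0\le\varphi\le\arctan\theta_t$. Hence
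\begin{align}\label{eq:two}
\Gamma_0=\max_{\delta\in\mathcal{D}}\sum_t\gamma_t\delta_t,\qquad \Gamma=\max_{\delta\in\mathcal{D}}N(\delta),
\end{align}
where
\[
N(\delta)=\sum_t\gamma_t\max_{0\le\varphi\le\arctan\theta_t}\big(|\delta_{<t}|\sin\varphi+\delta_t\cos\varphi\big).
\]
The function $N$ is subadditive and positively homogeneous on $\mathbb{R}_+^T$.

Suppose that $\delta\in\mathbb{R}_+^T$ vanishes before index $j$. Then $r_j=0$, and we can apply (\ref{eq:G}) and Lemma \ref{lem:e} to the periods $j,\cdots,T-1$. Since $r_T=|\delta|/\sqrt{\Pi_T}$, this gives
\begin{align}\label{eq:block}
N(\delta)\le e\sqrt{\Pi_T/\Pi_j-1}\;r_T=e\,|\delta|\Big(\sum_{t\ge j}\gamma_t^2\Big)^{1/2}\le\frac e2\sum_{t\ge j}(\delta_t^2+\gamma_t^2).
\end{align}

The first program in (\ref{eq:two}) is convex and satisfies Slater's condition. So there are multipliers $\lambda_\tau\ge0$ such that
\[
\Gamma_0=\sup_{\delta\ge0}\Big\{\sum_t\gamma_t\delta_t-\frac12\sum_{\tau\in I}\lambda_\tau\big(|\delta_{<\tau}|^2-\Pi_\tau d_\tau^2\big)\Big\}.
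\]
Finiteness forces $\lambda_T>0$. The numbers $\psi_t=(\sum_{\tau\in I,\,\tau>t}\lambda_\tau)^{-1}$ are therefore positive and nondecreasing in $t$. Evaluating the supremum, we find that every $\delta\in\mathcal{D}$ satisfies
\begin{align}\label{eq:dual}
\Gamma_0=\frac12\sum_t\psi_t\gamma_t^2+\frac12\sum_{\tau\in I}\lambda_\tau\Pi_\tau d_\tau^2\ \ge\ \frac12\sum_t\Big(\psi_t\gamma_t^2+\frac{\delta_t^2}{\psi_t}\Big).
\end{align}
Set $\psi_{-1}=0$ and $\delta^{(j)}_t=1_{\{t\ge j\}}\delta_t/\psi_t$. Then $\delta=\sum_j(\psi_j-\psi_{j-1})\delta^{(j)}$. By subadditivity, (\ref{eq:block}) and (\ref{eq:dual}),
\[
N(\delta)\le\frac e2\sum_j(\psi_j-\psi_{j-1})\sum_{t\ge j}\Big(\frac{\delta_t^2}{\psi_t^2}+\gamma_t^2\Big)
=\frac e2\sum_t\Big(\frac{\delta_t^2}{\psi_t}+\psi_t\gamma_t^2\Big)\le e\Gamma_0 .
\]

Finally, for $I=\{T\}$, (\ref{eq:two}) gives $\Gamma_0=S_Td_T$, so $\Gamma/\Gamma_0=G_T/S_T$. This ratio equals one for $T=1$ and comes arbitrarily close to $e$ by Lemma \ref{lem:e}.
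\endproof

The next result separates the effect of randomization from that of independence.

\begin{proposition}\label{prop:dep}
Replace $\cP$ by $\cP^c$ in the definitions of a policy and of $(MMV\mbox{-}B)$. As $\eps\downarrow0$, the value is $x_0+2\Gamma_0\eps+o(\eps)$ over all policies, and $x_0+\Gamma_0\eps+o(\eps)$ over pure policies.
\end{proposition}

\proof Take policy (\ref{eq:affine}) with $\kappa$ equal to $\eps$ times a solution of $(MF_0)$, and let $g_t=x_t-x_0$ be its gain. Under every law in $\cP^c$ we have $\E(g_t)\ge0$, so $\E[(g_t)_-^2]\le\Var(g_t)\le\eps^2d_t^2$ for $t\in I$. Multiply all its positions by $\Lambda$. Then
\[
\PP(\Lambda g_t\le-c_t)\le\E[(g_t)_-^2]/c_t^2\le a_t,
\]
and the objective is at least $x_0+(2-1/M)\Gamma_0\eps-O(M^2\eps^2)$. The choices $M=\eps^{-1/4}$ and $M=1$ give the two lower bounds.

For the upper bounds, note that Lemma \ref{lem:test} now also holds for dependent, finitely supported $p_t$ with conditional mean $\theta_t$ and conditional variance at most one. In its proof, take $C_t$ to be the conditional covariance, and use normal returns with moments $(\m_s,\Sigma_s)$ after the first replacement.

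Repeat the proof of Proposition \ref{prop:converse} with $w_t=\eta$ for all $t$. In Step 2, switch to the laws $\mu_s(1)$ after the first crash. The probabilities of the events $F_t$ are not affected by this switch. Thus (\ref{eq:ruin}) holds with $1/(1+\theta_s^2)$ in place of $q_s$, and $\sum_t\theta_tk_t\le\Gamma_0+O(\eta)$. Step 3 gives the first upper bound.

If the policy is pure, then under $\Q$ each $\sigma_t$ is constant outside an event of probability at most $C_1\eta$, for some constant $C_1$. For $z\in[\eta,1/\eta]$, the probability $\Q(\sigma_t\ge\eps z)$ is therefore either at most $C_1\eta$ or at least $1-C_1\eta$. The latter forces $z\le k_t(1-C_1\eta)^{-1/2}$. So the right side of (\ref{eq:weak}) improves to
\[
k_t+O(\eta)+\int_0^\infty\min\{C_1\eta,k_t^2/z^2\}\,dz=k_t+O(\sqrt\eta),
\]
which gives the second upper bound.
\endproof

\begin{remark}\label{rem:last}
\rm Suppose that the last monitored date is $T'<T$. Then Theorems \ref{thm:main} and \ref{thm:ratio} and Lemma \ref{lem:gmv} hold with $\Gamma$ and $\Gamma_0$ computed for the horizon $T'$, and with the zero-risk value $x_0$ replaced by $x_0+R$. Here $R=(1/\rho-1)/(4\omega)$ and $\rho=\Pi_{T'}/\Pi_T$. Indeed, the variance bounds in Lemma \ref{lem:gmv} give
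\[
J_\PP\le\E(x_{T'})-\omega\rho\Var(x_{T'})+R .
\]
Conversely, running the policy of \cite{LiNg} after $T'$ on a separate account with zero initial wealth gives $J_\PP=\E(x_{T'})-\omega\Var(x_{T'})+R$. The two bounds lead to the same expansions, because $\Gamma$ and $\Gamma_0$ do not depend on $\omega$.
\end{remark}

\begin{exn}
\rm Consider the pension fund of \cite{CLL}, with five periods, $x_0=1$ and $b_t=0$ at dates $1$ to $4$. Its data give $B\approx0.2146$ and $\theta^2\approx0.2732$. Take $a_t=\eps^2$, so that $d_t=1$, and apply Remark \ref{rem:last}.

Using (\ref{eq:G}) for the first two periods and (\ref{eq:stat}) for the next two, we obtain
\[
\sum_{t<4}\theta\kappa_t\le(G_2-1+2B)r_2+2Br_3+r_4\le G_2+4B,
\]
since $G_2\approx0.952>1-2B$. Equality holds for the two-period solution of Case 1, which has $r_1\approx0.986$ and $r_2=1$, followed by the stationary solution of Case 2. Hence $\Gamma\approx1.810$.

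In $(MF_0)$, the first three periods contribute at most $S_3r_3$, where $S_3\approx1.031$. The fourth contributes at most $\sqrt{1+\theta^2}\,r_4-r_3/\sqrt{1+\theta^2}$, by the Cauchy--Schwarz inequality. Both bounds are attained with $(r_1,r_2,r_3,r_4)\approx(0.82,0.97,1,1)$. Hence $\Gamma_0=S_3+\theta^2/\sqrt{1+\theta^2}\approx1.274$. The first-order premia, in discounted units, are as follows.

\begin{center}
\begin{tabular}{lc}
\hline
Policy & Guaranteed premium divided by $\eps$, as $\eps\downarrow0$\\
\hline
Optimal policy of $(GMV)$ & $1.27$\\
Policy (\ref{eq:policy}), pure version & $1.81$\\
Policy (\ref{eq:policy}), randomized version & $3.62$\\
\hline
\end{tabular}
\end{center}

To first order, $(GMV)$ would need bankruptcy probabilities about eight times as large to match the optimal premium. These figures are limits as $\eps\downarrow0$. They are not values at the level $a_t=0.1$ used in \cite{CLL}.
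\end{exn}

\section{Conclusions}

For independent returns with two known moments, we have solved the mean-variance problem with bankruptcy constraints to first order in the small-risk limit, over all randomized policies. The problem reduces to a mean-field formulation whose state is a tail coefficient of the wealth distribution. In this limit the Tchebycheff model collects between $1/(2e)$ and $1/2$ of the attainable premium, and both bounds are sharp. The exact first-order constant for pure policies, which we have bounded between $\Gamma$ and $2\Gamma$, is not determined here. Nor have we treated fixed risk levels, identically distributed returns or known bounds on the returns.

\end{document}
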